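# What ADMM Relaxations of Deep Residual Networks Learn: A Sharp Penalty Threshold and Affine Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADMM algorithms of Xu, Li and Xing train a residual network by replacing its layer equations with a quadratic penalty of weight $\mu$. They return the weights and discard the auxiliary variables. We ask how large $\mu$ must be, in terms of the depth $N$, for the returned network to fit the data. For sigmoid, tanh and sine networks on generic data, we find the optimal value of the relaxation with its sharp constant as $N\to\infty$. For scalar outputs there is a phase transition at $\mu=N^{1/4+o(1)}$. Above it, every global minimizer asymptotically interpolates the data. Below it, and in particular for fixed $\mu$, every global minimizer returns an asymptotically affine function, although the relaxed objective tends to zero. The critical exponent is $(3\sqrt2-4)/8$ for two outputs, and any positive exponent suffices for three or more. Collapsed local minimizers exist for all exponents below $2$. For tanh and sine networks with one output, we also identify the collapsed limit. When $\mu\to\infty$ below the threshold, it is ridge regression with a negative parameter, and it can fit the training data worse than the zero function.

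## I. Introduction

Splitting methods train a deep network by treating its hidden states as free variables. Xu, Li and Xing [1] developed such methods, called RADMMs, for the residual network
$$v_0=x,\qquad v_i=v_{i-1}+\sigma(W_iv_{i-1})\quad(i\in[N-1]),\qquad f_W(x)=W_Nv_{N-1},$$
where $W_i\in\mathbb R^{d\times d}$ for $i<N$ and $W_N\in\mathbb R^{q\times d}$.

Let $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{q\times n}$ hold the training data. After their equality constraints are eliminated, the two-splitting and three-splitting relaxations of [1] both minimize
$$\mathcal F(W,V)=\frac12\|W_NV_{N-1}-Y\|^2+\frac\lambda2\sum_{i=1}^N\|W_i\|^2+\frac\mu2\sum_{i=1}^{N-1}\|E_i\|^2. \tag{1}$$
Here $V_0=X$, and $E_i=V_i-V_{i-1}-\sigma(W_iV_{i-1})$ is the *slack* of layer $i$. We let $\mu=\infty$ denote the original training problem, in which all slacks vanish.

The convergence theorems of [1] yield KKT points of the relaxation at any depth. They do not describe the function $f_W$, which is evaluated without the slacks. This raises a question: *at large depth, which network does the relaxation select?*

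The answer depends on a competition between two ways of producing the labels. The activation can compute them, which requires enlarging the features until $\sigma$ becomes nonlinear. Alternatively, the network can shrink the features, write the labels into small slacks, and amplify the result. We determine the cost of both mechanisms and show that no other is cheaper to leading order.

For $\mu=N^{\alpha+o(1)}$, our contributions are as follows.

1. **Optimal value.** The minimum of (1) is asymptotic to
$$\frac{\lambda}{2\sigma'(0)^2}\,\min\Big\{q\big(\alpha+\tfrac12\big)^2,\ \tfrac9{16}\Big\}\,\frac{\log^2N}{N}.$$
This includes the original problem, whose constant depends neither on the data nor on $q$.
2. **Threshold.** Near-optimal points return an asymptotically affine network when the first term in the minimum is smaller. They asymptotically interpolate when the second is smaller and $\alpha>0$.
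3. **Local minimizers.** For every $q$ and every $\alpha<2$, some local minimizers return an asymptotically affine network.
4. **Limit.** For $q=1$ and $\sigma(0)=0$, the collapsed global minimizers converge to an explicit linear estimator, which differs from least squares.

Section II reviews earlier work, and Section III fixes the setting. Section IV treats global minimizers, Section V treats collapsed networks, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Penalty Relaxations

Carreira-Perpiñán and Wang [2] justified the quadratic penalty by letting $\mu\to\infty$ for a fixed architecture. Zeng et al. [3] analyzed block coordinate descent for two- and three-splitting models. Sun et al. [4] noted that layer-parallel residual training needs a large penalty. Liu, Gu and Ng [5] observed that the penalized loss of a feedforward network can be small while its true loss stays large, and they proposed weight-dependent penalties as a remedy. We show that this discrepancy occurs at the global optimum despite weight decay, and we find the exponent at which it ends.

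### B. Predictive Coding

Objective (1) is also a regularized predictive coding energy. For linear networks, minimizing that energy over the states gives a rescaled squared loss. Innocenti et al. [6], [7] used this identity to compare the energy with the loss for linear residual networks that are much wider than deep. Our results concern nonlinear networks of fixed width, with the weights optimized as well.

### C. Weight Decay at Large Depth

The closest result is that of Boix-Adsera [8]. He computed the minimum weight cost of linear residual networks. For ReLU networks, he bounded the limiting normalized cost between the Jacobian rank and the bottleneck rank. His costs contain a squared logarithm, obtained by trading geometric amplification against small outer layers, and our constructions use the same idea. Hernández and Zuazua [9] bounded the cost of interpolation by narrow ReLU networks. Neither work has slacks. To our knowledge, the sharp constant for smooth activations is new even when $\mu=\infty$. Charging jointly for a deformation and an additive residual is reminiscent of metamorphosis in image analysis [10].

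## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for an all-ones vector. The data, $\sigma$ and $\lambda>0$ are fixed, and $N\to\infty$, possibly along a subsequence. Put $L=\log N$.

The relation $a\lesssim b$ means $a\le N^{o(1)}b$, uniformly in layer indices, and $a\simeq b$ means $a\lesssim b\lesssim a$. Unmarked sums over layers run over $[N-1]$. Minimizers of (1) exist because $\mathcal F$ is continuous and coercive in $(W,E)$.

### B. Assumptions

The following assumptions hold throughout.

**Assumption 1 (Activation).** The function $\sigma$ is bounded and real analytic, with $|\sigma'|\le\psi_1$ and $|\sigma''|\le\psi_2$. Moreover, $\sigma'(0)=\psi_1>0$, and $\tilde\sigma=\sigma-\sigma(0)$ is odd.

The first sentence is the hypothesis of [1]. Sigmoid, tanh and sine satisfy both sentences.

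**Assumption 2 (Data).** We have $d\ge q+2$. The rows of $X$, the rows of $Y$, and $\mathbf 1^T$ are together linearly independent. The numbers $|X_{1j}-X_{2j}|$, $j\in[n]$, are nonzero and distinct.

When $d\ge q+2$ and $n\ge d+q+1$, this holds for almost all data. By independence, there is $\gamma>0$ such that
$$\|u^TY-pX-c\mathbf 1^T\|\ge\gamma(\|u\|+\|p\|)\qquad(u\in\mathbb R^q,\ p\in\mathbb R^{1\times d},\ c\in\mathbb R). \tag{2}$$

**Assumption 3 (Penalty).** The penalty $\mu=\mu_N\in(0,\infty]$ is bounded away from zero, and $\log\mu/L\to\alpha\in[0,\infty]$.

We abbreviate
$$\omega_N=\frac{\lambda L^2}{2\psi_1^2N},\qquad \kappa=\sqrt q\Big(\alpha+\frac12\Big),\qquad \alpha_q=\frac{3}{4\sqrt q}-\frac12,\qquad \vartheta=\frac{\max\{\alpha,1\}}2 .$$
Thus $\kappa<3/4$ exactly when $\alpha<\alpha_q$.

### C. Linearization

Define
$$\ell_i=\psi_1\sum_{j\le i}\|W_j\|,\qquad \ell=\ell_{N-1},\qquad \varepsilon=\sum\|E_i\|.$$
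By Cauchy–Schwarz, $\mathcal F\ge(\ell/L)^2\omega_N$.

Let $\bar v_i$ be the states of the network on the input $0$, and set
$$A_i=\operatorname{diag}\big(\sigma'(W_i\bar v_{i-1})\big)W_i,\qquad P_{N-1}=W_N,\qquad P_{i-1}=P_i(I+A_i),\qquad b=f_W(0).$$
Then $\sum\|A_i\|\le\ell$, and $b+P_0x$ is the tangent map of $f_W$ at $0$.

A *trajectory* is determined by an initial matrix $V_0$ with $d$ rows and by a choice of slacks. Unless stated otherwise, we mean the training trajectory. Put
$$\Delta_i=V_i-\bar v_i\mathbf 1^T,\qquad \Theta=\max_{i\in[N-1]}\|P_i\|\,\|\Delta_{i-1}\|^2 .$$
The quantity $\Theta$ bounds the nonlinear part of the output.

**Lemma 1 (Proof in Appendix A).** *There are maps $\rho_i$, depending only on $W$, with $\rho_i(0)=0$ and*
$$\|\rho_i(\Delta)-\rho_i(\Delta')\|\le\psi_2\|W_i\|^2\max\{\|\Delta\|,\|\Delta'\|\}\,\|\Delta-\Delta'\|, \tag{3}$$
*such that every trajectory satisfies*
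$$\Delta_i=(I+A_i)\Delta_{i-1}+\rho_i(\Delta_{i-1})+E_i, \tag{4}$$
$$P_t\Delta_t=P_0V_0+\sum_{i\le t}P_iE_i+\sum_{i\le t}P_i\rho_i(\Delta_{i-1}). \tag{5}$$
*The last sum has norm at most $\psi_2\Theta\sum\|W_i\|^2$. If $\Delta_i^\circ$ belongs to the trajectory with the same $V_0$ and no slack, then*
$$\|P_i\|\le\|W_N\|e^{\ell-\ell_i},\qquad \|\Delta_i\|\le e^{\ell_i}(\|V_0\|+\varepsilon),\qquad \|\Delta_i-\Delta_i^\circ\|\le e^{\ell_i}\varepsilon. \tag{6}$$

Call a sequence of points, one for each depth, *low* if $\mathcal F=O(\omega_N)$. A low sequence satisfies
$$\sum_{i=1}^N\|W_i\|^2=O(L^2/N),\qquad \|W_NV_{N-1}-Y\|=O(L/\sqrt N),\qquad \varepsilon=O(L/\sqrt\mu). \tag{7}$$
Since $P_{N-1}\Delta_{N-1}=W_NV_{N-1}-b\mathbf 1^T$, Lemma 1 then gives
$$Y=b\mathbf 1^T+P_0X+\sum P_iE_i+O(L^2\Theta/N)+o(1),\qquad \Theta\lesssim N^{-1/2}e^{2\ell}. \tag{8}$$
In particular, the nonlinear term vanishes whenever $\limsup\ell/L<3/4$.

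## IV. Global Minimizers

### A. Optimal Value

The first proposition realizes the two mechanisms. The second shows that the slack construction is optimal among points with a negligible nonlinear term.

**Proposition 1 (Proof in Appendix B).**

1. *There are points with no slack such that $f_W(X)=Y$ and $\mathcal F=(9/16+o(1))\omega_N$.*
2. *If $\alpha<\infty$, there are points with $\mathcal F\le(\kappa^2+o(1))\omega_N$ and $\Theta\lesssim N^\vartheta$.*

**Proposition 2 (Proof in Appendix C).** *If a low sequence has $\Theta=o(N/L^2)$, then $\alpha<\infty$ and $\ell\ge(\kappa-o(1))L$.*

**Theorem 1 (Optimal value, proof in Appendix E).**
$$\min\mathcal F=\big(\min\{\kappa^2,\ 9/16\}+o(1)\big)\,\omega_N .$$

### B. Penalty Threshold

Near-equality in Proposition 2 forces the network to be nearly affine.

**Proposition 3 (Proof in Appendix D).** *Let $\alpha<2$. Suppose that a low sequence has $\Theta=o(N/L^2)$ and $\ell\le(\kappa+o(1))L$. Then $\Theta\lesssim N^\vartheta$, and for each fixed $R$,*
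$$\sup_{\|x\|\le R}\|f_W(x)-b-P_0x\|\lesssim N^{\vartheta-1}. \tag{9}$$
*Moreover, $\max_i\|P_i\|\simeq\sqrt\mu$ and $\|P_{N-1}\|\simeq N^{-1/2}$.*

**Theorem 2 (Threshold, proof in Appendix E).** *Consider any sequence of points with $\mathcal F\le(1+o(1))\min\mathcal F$.*

1. *(Collapse) If $\alpha<\alpha_q$, then $f_W$ is within $N^{-1/2+o(1)}$ of an affine map on each bounded set. In particular,*
$$\liminf_{N\to\infty}\|f_W(X)-Y\|\ge\min_{P,c}\|PX+c\mathbf 1^T-Y\|>0 .$$
2. *(Interpolation) If $\alpha>\max\{\alpha_q,0\}$, then*
$$\|f_W(X)-Y\|\lesssim\mu^{-1/2}+N^{-1/2}.$$

The resulting phases are as follows.

| Outputs | Collapse | Interpolation |
|---|---|---|
| $q=1$ | $0\le\alpha<1/4$ | $\alpha>1/4$ |
| $q=2$ | $0\le\alpha<(3\sqrt2-4)/8$ | $\alpha>(3\sqrt2-4)/8$ |
| $q\ge3$ | no positive exponent | $\alpha>0$ |

Avoiding exploding gradients is one motivation for RADMM. The matrices $P_i$ are the backpropagated Jacobians at the input $0$. By Proposition 3, in a collapsed minimizer they grow by a factor $\simeq\sqrt{\mu N}$ between the output and an inner layer. The relaxation therefore rewards exploding Jacobians, because they make small slacks effective.

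## V. Collapsed Networks

### A. Local Minimizers

Raising the penalty past the threshold changes the global minimizers, but collapsed local minimizers remain.

**Theorem 3 (Local collapse, proof in Appendix E).** *Let $q\ge1$ and $\alpha<2$. For all large $N$, there is a local minimizer of $\mathcal F$ that satisfies (9) and has value $(\kappa^2+o(1))\omega_N$.*

For $\alpha>\alpha_q$, these minimizers are not global. They give KKT points of both relaxations in [1], whose constraints have full-rank Jacobians. Thus convergence to a KKT point does not imply that the returned network fits the data, even if that point is a local minimizer and its value tends to zero with the depth.

### B. The Limiting Estimator

**Theorem 4 (Limit, proof in Appendix F).** *Let $q=1$, $\sigma(0)=0$ and $\alpha<1/4$. Suppose that $\lambda/(\psi_1^2\mu_N)\to\nu_*\in[0,\infty)$, and put $\Sigma=XX^T+\nu_*I$. Assume that $XY^T$ is not orthogonal to the eigenspace of the smallest eigenvalue of $XX^T$, as holds for almost all data.*

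*Then, for every sequence of global minimizers, $f_W(x)\to p^*x$ uniformly on bounded sets, where $p^*$ is the unique minimizer of*
$$\Phi_{\nu_*}(p)=\frac{\|Y-pX\|^2+\nu_*\|p\|^2}{\|p\|},\qquad p\neq0 .$$
*Explicitly,*
$$p^*=YX^T(\Sigma-\tau I)^{-1},$$
*where $\tau\in(0,\lambda_{\min}(\Sigma))$ is determined by $p^*\Sigma p^{*T}=\|Y\|^2$.*

If $\mu\to\infty$, then $\nu_*=0$. The limit is then ridge regression with parameter $-\tau<0$, chosen so that $\|p^*X\|=\|Y\|$. This is a multivariate analogue of reduced major axis regression.

Let $\hat Y$ be the linear least squares fit. In this case,
$$\|Y-p^*X\|^2\ge2\|Y\|\big(\|Y\|-\|\hat Y\|\big).$$
Hence, if $\|\hat Y\|<\|Y\|/2$, solving the relaxation exactly at large depth returns a network with a larger training error than the zero function.

## VI. Conclusion

At large depth, the RADMM relaxation with a fixed penalty and one or two outputs selects affine networks. We have found the growth of the penalty that restores interpolation, the optimal value on both sides of this threshold, and the collapsed limit for odd activations with one output.

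These results are asymptotic for fixed data, so they do not contradict the experiments of [1], which use at most 40 layers. They do not determine which KKT point RADMM reaches from a given initialization. We have not described the globally optimal networks at $\alpha=\max\{\alpha_q,0\}$, local collapse for $\alpha\ge2$, or the ReLU and cosine activations.

## VII. Appendix

### A. Proof of Lemma 1

Define
$$\rho_i(\Delta)=\sigma(W_i\bar v_{i-1}\mathbf 1^T+W_i\Delta)-\sigma(W_i\bar v_{i-1}\mathbf 1^T)-A_i\Delta .$$
Then (4) holds. The derivative of $s\mapsto\sigma(c+s)-\sigma(c)-\sigma'(c)s$ is at most $\psi_2|s|$ in absolute value. Applying this entrywise gives (3).

Multiply (4) by $P_i$ and sum to obtain (5). The bound on its last sum follows from (3).

Finally, $\|I+A_i\|_2$ and the Lipschitz constant of layer $i$ are both at most $e^{\psi_1\|W_i\|}$. Induction gives (6). ∎

### B. Proof of Proposition 1

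*Part 1.* Let $u=(e_1-e_2)/\sqrt2$ and $\zeta=u^TX$. Let $C\in\mathbb R^{q\times d}$ have rows $e_{k+2}^T-(e_1+e_2)^T/2$. Note that $u^T\mathbf 1=0$ and $C\mathbf 1=0$.

We first show that the vectors $\frac{d}{dt}\tilde\sigma(t\zeta)$, $t\in\mathbb R$, span $\mathbb R^{1\times n}$. If $c$ is orthogonal to all of them, then $\sum_jc_j\tilde\sigma(t\zeta_j)\equiv0$. Since $\sigma$ is analytic and is not a polynomial, $\sum_jc_j\zeta_j^k=0$ for infinitely many $k$. The $|\zeta_j|$ are distinct and nonzero, so considering the dominant term gives $c=0$.

We can therefore choose $t^0\in\mathbb R^n$ so that
$$H(t,z)=\sum_{l=1}^n\big[\tilde\sigma(t_lz)+\tilde\sigma(-t_l^0z)\big]$$
has an invertible $t$-derivative at $(t^0,\zeta)$. By oddness, $H(t^0,z)=0$. The implicit function theorem gives $r>0$ such that
$$\|z-\zeta\|\le r,\ \ \|w\|\le r\quad\Longrightarrow\quad H(t,z)=w\ \text{ for some } t \text{ with }\|t-t^0\|\le1. \tag{10}$$

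In the first $m=N-\lceil N^{2/3}\rceil$ layers, take $W_i=(a/\psi_1)uu^T$ with $a=3L/(4m)$. By oddness, these layers preserve $CV_i$. They act on each entry $z$ of $u^TV_i$ by
$$z\mapsto z+\sqrt2\,\tilde\sigma\Big(\frac{az}{\sqrt2\psi_1}\Big)=z\big(1+a+O(a^2|z|)\big).$$
Throughout, $|z|\le e^{am}\|\zeta\|=N^{3/4}\|\zeta\|$. Since $ma^2N^{3/4}\to0$, we obtain $\zeta_N:=N^{-3/4}u^TV_m\to\zeta$.

A subsequent layer with $W_i=sN^{-3/4}e_{k+2}u^T$ preserves $u^TV_i$. It adds $\tilde\sigma(s\zeta_N)$ to row $k$ of $CV_i$ and preserves the other rows. By (10), $O(\sqrt N)$ such layers with bounded $s$ change $CV_i$ from $CX$ to exactly $\sqrt N\,Y$.

Set the remaining hidden weights to zero and take $W_N=N^{-1/2}C$. Then $f_W(X)=Y$, and
$$\sum_{i=1}^N\|W_i\|^2=\frac{9L^2}{16\psi_1^2m}+O(1/N).$$

*Part 2.* Let $B\in\mathbb R^{d\times q}$ have orthonormal columns orthogonal to $\mathbf 1$. Put $\bar\mu=\max\{\mu,1\}$ and
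$$a=\frac{\log\bar\mu+L/2}{N(1-2/L)},\qquad m_1=\Big\lceil\frac{\log\bar\mu}{2a}\Big\rceil,\qquad m_3=\Big\lceil\frac{\log\bar\mu+L}{2a}\Big\rceil .$$
For large $N$, we have $m_2:=N-1-m_1-m_3\ge N/L$.

Use three consecutive phases of lengths $m_1,m_2,m_3$, with weights $-(a/\psi_1)BB^T$, $0$ and $(a/\psi_1)BB^T$, respectively. Take $W_N=N^{-1/2}B^T$. Only the middle phase will have slack.

In the outer phases, $Z_i=B^TV_i$ evolves by
$$g_\pm(Z)=Z+B^T\sigma(\pm aBZ/\psi_1)=(1\pm a)Z+O(a^2\|Z\|^2).$$
These maps fix $0$ and differ from the identity by an $a$-Lipschitz map. Hence they are bijections, with $\|g_\pm^{-1}(Z)\|\le2\|Z\|$. On the ball $\|Z\|\le2\sqrt N\|Y\|$,
$$\|g_\pm(Z)\|=\exp\big(\pm a+O(L^2N^{-3/2})\big)\|Z\|.$$

Run the first phase forward from $Z_0=B^TX$, and run the third phase backward from $Z_{N-1}=\sqrt N\,Y$. The norms decrease in both runs, and
$$\|Z_{m_1}\|=O(\bar\mu^{-1/2}),\qquad \|Z_{N-1-j}\|=O(\sqrt Ne^{-aj})\quad(j\le m_3).$$
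In particular, $\|Z_{m_1+m_2}\|=O(\bar\mu^{-1/2})$.

Join the two runs by taking $E_i=B(Z_{m_1+m_2}-Z_{m_1})/m_2$ in the middle phase. The output is $Y$, and the slack costs $O(1/m_2)=O(L/N)$. The weights cost at most $\lambda qa^2N/(2\psi_1^2)+O(1/N)$. This proves the bound on $\mathcal F$.

It remains to bound $\Theta$. Here $\bar v_i=i\sigma(0)\mathbf 1$, so $A_i=\psi_1W_i$ and
$$\|\Delta_i-\Delta_{i-1}\|\le a\|Z_{i-1}\|+\|E_i\|.$$
In the first two phases, $\|\Delta_i\|=O(L)$ and $\|P_i\|=O(\sqrt{\bar\mu})$. For $i=N-1-j$ in the third phase,
$$\|P_i\|=O(N^{-1/2}e^{aj}),\qquad \|\Delta_{i-1}\|=O\big(L(1+\sqrt Ne^{-aj})\big).$$
Thus $\Theta=O(L^2(\sqrt{\bar\mu}+\sqrt N))\lesssim N^\vartheta$. ∎

### C. Proof of Proposition 2

For a unit vector $u\in\mathbb R^q$, let $M(u)=\max_{0\le i<N}\|P_i^Tu\|$. By (2) and (8),
$$\gamma(1+\|P_0^Tu\|)\le\varepsilon M(u)+o(1),$$
uniformly in $u$. Hence $\mu$ is eventually finite, and (7) gives a constant $c>0$ with
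$$M(u)\ge c\,\frac{\sqrt\mu}{L}\,(1+\|P_0^Tu\|). \tag{11}$$
Each $I+A_i$ is invertible for large $N$, so (11) implies that every $P_i$ has rank $q$.

Choose an orthonormal basis $u_1,\dots,u_q$ greedily: $u_k$ maximizes $M$ over unit vectors orthogonal to $u_1,\dots,u_{k-1}$. Let $t_k$ be a layer at which $M(u_k)$ is attained. Take QR factorizations
$$P_i^T[u_q,\dots,u_1]=G_iT_i,\qquad G_i=[g_{iq},\dots,g_{i1}],$$
where $T_i$ has positive diagonal entries $h_q(i),\dots,h_1(i)$.

We always have $h_k(i)\le\|P_i^Tu_k\|$. The vector $u_k$ is a top singular vector of $P_{t_k}^T$ restricted to $\operatorname{span}(u_k,\dots,u_q)$. Its image is therefore orthogonal to the images of $u_{k+1},\dots,u_q$, and so $h_k(t_k)=M(u_k)$.

The matrix $T_{i-1}T_i^{-1}$ is the Cholesky factor of $G_i^T(I+A_i)(I+A_i)^TG_i$. Expanding this factor at the identity gives
$$\log h_k(i-1)-\log h_k(i)=g_{ik}^TA_ig_{ik}+O(\|A_i\|^2).$$
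The errors sum to $o(1)$ by (7). Using (11) and $h_k(N-1)\le\|W_N\|=O(L/\sqrt N)$, we obtain
$$-\sum_{i\le t_k}g_{ik}^TA_ig_{ik}=\log\frac{M(u_k)}{h_k(0)}+o(1)\ge\frac{\log\mu}2-O(\log L), \tag{12}$$
$$\sum_{i>t_k}g_{ik}^TA_ig_{ik}=\log\frac{M(u_k)}{h_k(N-1)}+o(1)\ge\frac{\log\mu+L}2-O(\log L). \tag{13}$$

Let $s_{ik}=-1$ for $i\le t_k$ and $s_{ik}=1$ otherwise. Put $S_i=\sum_ks_{ik}g_{ik}g_{ik}^T$, so that $\|S_i\|=\sqrt q$. Adding (12) and (13) over $k$ yields
$$q\Big(\log\mu+\frac L2\Big)-O(\log L)\le\sum\langle A_i,S_i\rangle\le\sqrt q\sum\|A_i\|\le\sqrt q\,\ell . \tag{14}$$
Since $\ell=O(L)$, both conclusions follow. ∎

### D. Proof of Proposition 3

We keep the notation of Appendix C. By hypothesis, every inequality in (14) is an equality up to $o(L)$. The same is then true in (12) and (13).

*Step 1: the layers.* Put $a_i=\|A_i\|/\sqrt q$. We have
$$\|A_i-a_iS_i\|^2=2a_i\big(qa_i-\langle A_i,S_i\rangle\big).$$
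Since $\sum a_i=O(L)$ and $\sum(qa_i-\langle A_i,S_i\rangle)=o(L)$, Cauchy–Schwarz gives $\sum\|A_i-a_iS_i\|=o(L)$. Substituting this into (12) and (13), we find for each $k$ that
$$\sum_{i\le t_k}a_i=\frac{\alpha L}2+o(L),\qquad \sum_{i>t_k}a_i=\frac{(\alpha+1)L}2+o(L). \tag{15}$$
Hence the $a_i$ with $\min_kt_k<i\le\max_kt_k$ sum to $o(L)$.

Let $\Pi_i=G_iG_i^T$ be the projector onto the row space of $P_i$, and let $s_i=s_{i1}$. Outside the range just described, $S_i=s_i\Pi_i$. Therefore
$$A_i=s_ia_i\Pi_i+A_i',\qquad \sum\|A_i'\|=o(L),\qquad \|A_i'\|\le2\|A_i\|. \tag{16}$$
The row space of $P_{i-1}$ is the image of that of $P_i$ under $I+A_i^T$. Thus we also have $\|\Pi_i-\Pi_{i-1}\|=O(\|A_i\|)$.

*Step 2: the Jacobians.* By (11) and near-equality in (13), $h_k(N-1)\gtrsim N^{-1/2}$ for each $k$. The product of these $q$ numbers equals the product of the singular values of $W_N$. Each singular value is $\lesssim N^{-1/2}$, so each is $\simeq N^{-1/2}$.

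By (16), $P_{i-1}=P_i\big((1+s_ia_i)I+A_i'\big)$. This step multiplies each singular value by $\exp(s_ia_i+O(a_i^2+\|A_i'\|))$. Consequently, all singular values of $P_i$ are $\simeq\pi_i$, where
$$\pi_i=N^{-1/2}\exp\sum_{j>i}s_ja_j .$$
By (15), $\pi_i$ increases from $\pi_0\simeq1$ to $\pi_{t_1}\simeq N^{\alpha/2}$, and then decreases to $N^{-1/2}$. This proves the last assertion of the proposition.

*Step 3: the states.* Consider either the training trajectory or a trajectory without slack that starts at $x$ with $\|x\|\le R$. In both cases,
$$K:=1+\|P_0\|\|V_0\|+\varepsilon\max_j\|P_j\|\lesssim1 .$$
We prove by induction that
$$\|P_j\Delta_j\|\le K\qquad\text{and}\qquad\|\Delta_j\|\le N^{3/4}. \tag{17}$$

This holds for $j=0$. Suppose that it holds for all $j<i$. For $1\le j\le i$, relations (4) and (16) give
$$\|\Delta_j\|\le(1+\eta_j)\|\Delta_{j-1}\|+a_j\|\Pi_{j-1}\Delta_{j-1}\|+\|E_j\|,$$
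where $\eta_j=\|A_j'\|+O(N^{3/4}\|W_j\|^2)$ and $\sum\eta_j=o(L)$. By Step 2 and (17), $\|\Pi_{j-1}\Delta_{j-1}\|\lesssim1/\pi_{j-1}$. Iterating, and using the shape of $\pi$, we obtain
$$\|\Delta_j\|\lesssim1+\max_{l\le j}\pi_l^{-1}\lesssim1+\pi_j^{-1}\qquad(j\le i).$$
It follows that $\|\Delta_i\|\lesssim N^{1/2}$ and
$$\|P_j\|\|\Delta_{j-1}\|^2\lesssim\pi_j+\pi_j^{-1}\lesssim N^\vartheta\qquad(j\le i).$$
The last sum in (5), with $t=i$, is therefore $\lesssim N^{\vartheta-1}$. All the $N^{o(1)}$ factors are independent of $i$ and $x$, and $\vartheta<1$. So (17) holds at $i$ for all large $N$.

At $i=N-1$, these estimates give $\Theta\lesssim N^\vartheta$ and (9). ∎

### E. Proofs of Theorems 1–3

*Proof of Theorem 1.* Proposition 1 gives the upper bound and shows that minimizers form a low sequence. Pass to any subsequence on which $\ell/L\to c$. If $c<3/4$, then (8) gives $\Theta=o(N/L^2)$, and Proposition 2 gives $c\ge\kappa$. Hence $c\ge\min\{\kappa,3/4\}$ in all cases. The inequality $\mathcal F\ge(\ell/L)^2\omega_N$ completes the proof. ∎

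*Proof of Theorem 2, part 1.* By Theorem 1, $\ell\le(\kappa+o(1))L$ with $\kappa<3/4$. By (8), $\Theta=o(N/L^2)$. Proposition 3 applies with $\vartheta=1/2$, and the affine regression error is positive by (2). ∎

*Proof of Theorem 2, part 2.* Now $\kappa>3/4$ and $\ell\le(3/4+o(1))L$. Proposition 2, applied to subsequences, gives $\Theta\gtrsim N$. On the other hand, (6) gives $\max_i\|\Delta_i\|\lesssim N^{3/4}$ and
$$\Theta\le\|W_N\|e^\ell(\|X\|+\varepsilon)\max_i\|\Delta_i\|\lesssim N^{1/4}\max_i\|\Delta_i\|.$$
Thus $\Theta\simeq N$ and $\max_i\|\Delta_i\|\simeq N^{3/4}$.

We show that this much expansion leaves no room for contraction. Let $\chi_i^+$ be the positive part of the largest eigenvalue of $(A_i+A_i^T)/2$. Let $\chi_i^-\ge0$ be the negative part of its smallest eigenvalue. Then
$$\|I+A_i\|_2\le1+\chi_i^++\|A_i\|^2,\qquad \|(I+A_i)^{-1}\|_2\le(1-\chi_i^-)^{-1}.$$
Since $\sum\|W_i\|^2\|\Delta_{i-1}\|\lesssim N^{-1/4}$, relations (3) and (4) give $\max_i\|\Delta_i\|\lesssim\exp\sum\chi_i^+$. Hence $\sum\chi_i^+\ge(3/4-o(1))L$.

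Also $(\chi_i^+)^2+(\chi_i^-)^2\le\|A_i\|^2$, so the triangle inequality in $\mathbb R^2$ yields
$$\Big(\sum\chi_i^+\Big)^2+\Big(\sum\chi_i^-\Big)^2\le\ell^2 .$$
Therefore $\sum\chi_i^-=o(L)$, and $\max_i\|P_i\|\lesssim\|P_0\|$.

By (2), (7) and (8),
$$\|P_0\|\lesssim1+\varepsilon\max_i\|P_i\|\lesssim1+\mu^{-1/2}\|P_0\|.$$
As $\alpha>0$, the last term can be absorbed. Thus $\max_i\|P_i\|\lesssim1$.

Finally, subtract the identities (5) for the trajectories with and without slack. By (3) and (6),
$$\|W_NV_{N-1}-f_W(X)\|\le\varepsilon\max_i\|P_i\|+\psi_2\|W_N\|e^{2\ell}(\|X\|+\varepsilon)\,\varepsilon\sum\|W_i\|^2\lesssim\varepsilon .$$
The conclusion follows from (7). ∎

*Proof of Theorem 3.* Fix $\vartheta'\in(\vartheta,1)$, and minimize $\mathcal F$ over the closed set $\{\Theta\le N^{\vartheta'}\}$. For large $N$, this set contains the point from part 2 of Proposition 1. A constrained minimizer therefore exists and has $\mathcal F\le(\kappa^2+o(1))\omega_N$. Proposition 2 gives the matching lower bound.

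Proposition 3 gives (9) and $\Theta\lesssim N^\vartheta$. The constraint is thus inactive for large $N$. Since $\Theta$ is continuous, the point is an unconstrained local minimizer. ∎

### F. Proof of Theorem 4

Since $\sigma(0)=0$, we have $b=0$ and $A_i=\psi_1W_i$. By Appendix E, $\Theta=o(N/L^2)$ and (9) holds. It suffices to prove that $P_0\to p^*$.

Put $\nu=\lambda/(\psi_1^2\mu)$, $h=\|W_N\|$, and
$$\mathcal E=\sum\big(\|A_i\|^2+\nu^{-1}\|E_i\|^2\big).$$
Then
$$\mathcal F=\frac12\|W_NV_{N-1}-Y\|^2+\frac\lambda2h^2+\frac{\lambda}{2\psi_1^2}\mathcal E, \tag{18}$$
and Theorem 1 gives $\sqrt{N\mathcal E}\le(\alpha+\frac12+o(1))L$.

We use the hyperbolic upper half-space $\mathbb R^n\times(0,\infty)$. The distance $D$ between $(w,h)$ and $(w',h')$ satisfies
$$4\sinh^2\frac D2=2\cosh D-2=\frac{\|w-w'\|^2+(h-h')^2}{hh'}. \tag{19}$$

*Step 1: the limit problem.* By (2), for every $\nu\ge0$,
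$$\Phi_\nu(p)\ge\gamma^2(1+\|p\|)^2/\|p\|. \tag{20}$$
So $\Phi_{\nu_*}$ has a minimizer $p^*$. Write $Q(p)$ for its numerator. Stationarity gives
$$p^*(\Sigma-\tau I)=YX^T,\qquad \tau=\frac{Q(p^*)}{2\|p^*\|^2}>0 .$$
Multiplying by $p^{*T}$ gives $p^*\Sigma p^{*T}=\|Y\|^2$.

We now use the standard trust-region argument. On the sphere $\|p\|=\|p^*\|$,
$$0\le Q(p)-Q(p^*)=(p-p^*)(\Sigma-\tau I)(p-p^*)^T .$$
The lines spanned by the vectors $p-p^*$ are dense, so $\tau\le\lambda_{\min}(\Sigma)$. Equality would make $XY^T$ orthogonal to the bottom eigenspace, so the inequality is strict.

For $p=YX^T(\Sigma-\tau I)^{-1}$, the quantity $p\Sigma p^T$ is strictly increasing in $\tau\in(0,\lambda_{\min}(\Sigma))$. This proves uniqueness and the formula for $p^*$.

*Step 2: a lower bound on $\mathcal E$.* The $P_i$ are nonzero by Appendix C. Consider the points
$$\Big(\nu^{-1/2}\sum_{j\le i}P_jE_j,\ \|P_i\|\Big),\qquad 0\le i<N .$$
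By (19), the squared distance between points $i-1$ and $i$ is at most
$$\frac{\|A_i\|^2+\nu^{-1}\|E_i\|^2}{1-\|A_i\|}.$$
Since $\max_i\|A_i\|=O(L/\sqrt N)$, the distance $D$ between the endpoints is at most $\sqrt{N\mathcal E}+o(1)$.

By (8), $\sum P_iE_i=Y-P_0X+o(1)$, and by (2), $\|Y-P_0X\|\ge\gamma$. Thus (19) gives
$$2\cosh D\ge(1-o(1))\,\frac{\Phi_\nu(P_0)}{\nu h}.$$
The right side tends to infinity by (20), since $\nu h\to0$. Hence
$$\sqrt{N\mathcal E}\ge\log\frac{\Phi_\nu(P_0)}{\nu h}-o(1). \tag{21}$$

*Step 3: a competitor.* For $\|Y'-Y\|\le\gamma/2$, take the geodesic from $(0,\|p^*\|)$ to $(\nu^{-1/2}(Y'-p^*X),h)$. By (19), uniformly in $Y'$, its length is
$$D'=\log\frac{\|Y'-p^*X\|^2+\nu\|p^*\|^2}{\nu h\|p^*\|}+o(1). \tag{22}$$
By (20) and (21), $D'\le\sqrt{N\mathcal E}+O(1)$.

Let $(w_i,h_i)$, $0\le i<N$, be equally spaced points on this geodesic, including its endpoints. With $u=p^{*T}/\|p^*\|$, define
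$$W_i'=\frac{h_{i-1}/h_i-1}{\psi_1}\,uu^T,\qquad E_i'=\frac{\sqrt\nu}{h_i}\,u\,(w_i-w_{i-1}),\qquad W_N'=hu^T .$$
Then $P_i'=h_iu^T$, $P_0'=p^*$, and $\sum P_i'E_i'=Y'-p^*X$.

By (19), the $i$th summand of $\mathcal E'$ is
$$\frac{h_{i-1}}{h_i}\cdot4\sinh^2\frac{D'}{2(N-1)},$$
and $|\log(h_{i-1}/h_i)|\le D'/(N-1)$. Therefore
$$\sqrt{N\mathcal E'}=D'+o(1). \tag{23}$$
In particular, $\ell'\le(\alpha+\frac12+o(1))L$, $\varepsilon'=O(L)$, and $\sum\|W_i'\|^2=O(L^2/N)$.

By Lemma 1, the relaxed output of this point is $Y'+\mathcal R(Y')$, where
$$\sup_{Y'}\|\mathcal R(Y')\|\lesssim N^{2\alpha-1/2}\to0 .$$
Geodesics depend continuously on their endpoints, so $\mathcal R$ is continuous. For large $N$, the map $Y'\mapsto Y-\mathcal R(Y')$ sends the ball $\|Y'-Y\|\le\gamma/2$ into itself. Brouwer's theorem gives a fixed point. At that point, the relaxed output is exactly $Y$, and $Y'=Y+o(1)$.

*Step 4: comparison.* The competitor has zero data loss and the same $h$. Global optimality and (18) give $\mathcal E\le\mathcal E'$. Combining (21)–(23), we obtain
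$$\Phi_\nu(P_0)\le(1+o(1))\,\Phi_\nu(p^*).$$
By (20), $P_0$ stays in a compact set that excludes $0$. Each of its limit points minimizes $\Phi_{\nu_*}$, and so $P_0\to p^*$. ∎
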